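# Finding Narrow Proofs for Answers to Conjunctive Queries Mediated by Horn Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

An answer to an ontology-mediated conjunctive query (CQ) can be explained by a proof whose intermediate results are again CQs. These CQs tend to grow, because atoms that share a quantified variable cannot be proved separately. We ask how much of this growth is unavoidable, and study the *width* of a proof, which is the number of atoms in its largest CQ. We determine the worst-case width for $\textit{DL-Lite}_R$ and for normalized $\mathcal{EL}$ and Horn-$\mathcal{ALCHI}$ TBoxes. For normalized TBoxes and a bound given in binary, deciding whether a proof of bounded width exists is PSpace-complete in $\mathcal{EL}$, and ExpSpace-complete from Horn-$\mathcal{ALC}$ to Horn-$\mathcal{ALCHI}$. For one fixed Horn-$\mathcal{ALC}$ knowledge base, it is already PSpace-complete whether a path-shaped query has a proof no wider than the query itself, and allowing one more atom can reduce the proof size from exponential to linear. We also establish a trade-off between the width and the size of tree proofs in data complexity, which is tight up to constant factors in the exponent and a linear factor.

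## 1 Introduction

A description logic (DL) entailment can be explained by listing the axioms that cause it [19], or in more detail by a proof [1, 2]. Proofs for answers to conjunctive queries (CQs) were first studied for *DL-Lite* [10, 13]. Alrabbaa, Borgwardt, Koopmann and Kovtunova [4] extended them to existential rules by means of two *derivers*. In $\mathfrak D_{\mathsf{cq}}$, one derives Boolean CQs from Boolean CQs. In $\mathfrak D_{\mathsf{sk}}$, one derives single atoms with Skolem terms, at the price of being sound only for the Skolemized TBox. The complexity of finding proofs with few vertices was investigated in [4] and, for more expressive logics, in [5].

The second deriver is motivated by a drawback of the first. Since a quantifier binds a variable only within one CQ, all facts about that variable must be carried through the proof together. The measures of [4, 5] count vertices or terms, and do not capture this effect. We therefore ask how long the sentences in a CQ proof have to be, and whether one can find a proof that keeps them as short as possible.

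We call the number of atoms in the largest CQ of a proof its *width*. Table 1 summarizes our results. Minimizing width is ExpSpace-complete for normalized Horn-$\mathcal{ALC}$, whereas both CQ entailment [14] and the existence of small Skolemized proofs [5] can be decided in ExpTime. The cause is again the scope of the quantifiers. An atom about an anonymous object may be impossible to recover once it has been dropped. A tight width bound thus turns atoms into scarce resources, and lets monotone rules overwrite the tape of a Turing machine. This even works for a fixed TBox. Finally, we show that tree proofs of width $k$ over $n$ assertions can need size $2^{\Omega(n/k)}$, and that size $O(n)\cdot 2^{O(n/k)}$ suffices for a fixed normalized TBox and query once $k$ exceeds a constant.

| | $\textit{DL-Lite}_R$ | $\mathcal{EL}$ | Horn-$\mathcal{ALC}$ to Horn-$\mathcal{ALCHI}$ |
|---|---|---|---|
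| worst-case width | $\lvert\mathbf q\rvert$ | $\lvert\mathbf q\rvert+\Theta(\lvert\mathcal T\rvert^2)$ | $\lvert\mathbf q\rvert+2^{\Theta(\lvert\mathcal T\rvert)}$ |
| bound in binary | trivial | PSpace-complete | ExpSpace-complete |
| bound in unary | trivial | PSpace-complete | PSpace-complete |
| fixed TBox | trivial | in PSpace | in PSpace, hard for some TBox |
| data complexity | trivial | in P | in P |

*Table 1: The width needed for a query $\mathbf q$ and a TBox $\mathcal T$, and the complexity of deciding whether a given width suffices. The last two columns assume the normal form of Section 2.*

The closest earlier notion is the *node-width* of Berger, Gottlob, Pieris and Sallinger [8], who bound the size of the CQs in proof trees for warded rules in order to obtain query answering algorithms. TBoxes in $\mathcal{EL}$ are in general not warded, and to our knowledge the problem of minimizing this measure has not been studied. The cutwidth used in [3] is different, since it counts the sentences that a reader of a given proof has to remember. Our terminology comes from resolution, where width [7] and its minimization [9] are well studied. The hardness proof for $\mathcal{EL}$ is a direct reduction from the black pebble game [15, 12], and the lower bound for tree proofs adapts a pebbling argument [20, 17]. For Horn-$\mathcal{ALC}$, we give a new construction based on the loss of atoms described above.

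## 2 Preliminaries

**DLs and Existential Rules.** We consider rules $\psi(\vec y,\vec z)\to\exists\vec u.\,\chi(\vec z,\vec u)$ over unary and binary predicates, with nonempty bodies and without constants. A TBox $\mathcal T$ is a finite set of rules, and $|\mathcal T|$ is their number. It is *linear* if each body is a single atom, as for the positive inclusions of $\textit{DL-Lite}_R$ [11]. Similarly to [5], we assume all other DL TBoxes to be *normalized*. A Horn-$\mathcal{ALCHI}$ TBox consists of axioms
$$A\sqsubseteq B,\qquad A\sqcap A'\sqsubseteq B,\qquad \exists R.A\sqsubseteq B,\qquad A\sqsubseteq\exists R.B,\qquad R\sqsubseteq S,$$
read as rules, where $A,A',B$ are concept names (other than $\top,\bot$) and $R,S$ are role names or their inverses. We also write $\exists r^-.A\sqsubseteq B$ as $A\sqsubseteq\forall r.B$. In $\mathcal{EL}$ there are no inverses and no role inclusions. Horn-$\mathcal{ALC}$ extends $\mathcal{EL}$ by the axioms $A\sqsubseteq\forall r.B$.

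**Conjunctive Queries.** An ABox $\mathcal A$ is a finite set of ground atoms. Given a CQ and a certain answer $\vec a$, we write $\mathbf q$ for the Boolean CQ $\mathbf q(\vec a)$, so that $\mathcal T\cup\mathcal A\models\mathbf q$. We identify a Boolean CQ with its set of atoms, up to renaming of variables, and $|\mathbf q|$ is the number of these atoms. An *instance query* has the form $A(a)$. Homomorphisms fix all individual names.

**Proofs.** A *proof* of $\mathbf q$ is a finite acyclic hypergraph labeled by sentences. Its leaves are labeled by elements of $\mathcal T\cup\mathcal A$, its only sink is labeled by $\mathbf q$, and each other vertex is the conclusion of exactly one inference. Its *size* is its number of vertices, and it is a *tree proof* if it is a tree. All our proofs use the deriver $\mathfrak D_{\mathsf{cq}}$ of [4], which has four inference schemas.

- **(MP)** Given a CQ $X$, a rule $\psi\to\exists\vec u.\,\chi$ and a substitution $\pi$ with $\pi(\psi)\subseteq X$, replace any subset of $\pi(\psi)$ in $X$ by any subset of $\pi(\chi)$. Here, $\pi$ maps $\vec u$ to distinct fresh variables.
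- **(C)** Conjoin two CQs after renaming their variables apart.
- **(T)** Introduce a rule $\phi(\vec x,\vec y)\to\exists\vec x.\,\phi(\vec x,\vec y)$.
- **(E)** From $\exists\vec x.\,\phi(\vec x,\vec a)$, infer $\exists\vec x,\vec y.\,\phi(\vec x,\vec y)$.

## 3 The Width of CQ Proofs

**Definition 1 (Width).** The *width* of a proof is the maximal number of atoms in a CQ that labels one of its vertices.

Every proof of $\mathbf q$ has width at least $|\mathbf q|$, and sometimes more is needed.

**Example 1.** Consider the TBox
$$\mathcal T_0=\{E\sqsubseteq E',\quad E\sqcap E'\sqsubseteq D,\quad E\sqcap E'\sqsubseteq K,\quad D\sqcap K\sqsubseteq F\}$$
and $\mathbf q=\exists z.\,e(a,z)\wedge D(z)\wedge F(z)$. Over the ABox $\{e(a,b),E(b)\}$, width 3 suffices, since $D(b)$ and $K(b)$ can be proved separately. Now use the ABox $\{\mathsf{Start}(a)\}$ and add the axiom $\mathsf{Start}\sqsubseteq\exists e.E$. A proof can keep $e(a,z)$ while the concept names on $z$ change as follows:
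$$\{E\},\quad\{E,E'\},\quad\{E,E',D\},\quad\{D,K\},\quad\{D,F\}.$$
This has width 4, which we will see to be optimal.

### 3.1 From Proofs to Plays

We first remove **(T)** and **(E)**. A *line* is a finite set of atoms. A *derivation* is a directed acyclic graph of lines that starts from the lines $\{\alpha\}$ with $\alpha\in\mathcal A$ and uses three kinds of steps.

- A *drop* leads from $X$ to any $Y\subseteq X$.
- A *rule step* leads from $X$ to any $Y\subseteq X\cup\pi(\chi)$, for a rule of $\mathcal T$ and $\pi$ as in **(MP)**.
- A *union* combines two lines as in **(C)**.

Width and size are defined as for proofs.

**Lemma 2.** *Let $k\ge|\mathbf q|$. A proof of $\mathbf q$ of width at most $k$ and size $s$ yields a derivation of a homomorphic image of $\mathbf q$ of width at most $k$ and size at most $s$. Conversely, such a derivation yields a proof of $\mathbf q$ of width at most $k$ and size $O(s)$. Both translations preserve trees.*

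For normalized TBoxes, we can also restrict the unions. A *play over* a set $G$ of ground atoms is a sequence of lines $\emptyset=X_0,X_1,\dots$ in which step $i$, leading from $X_{i-1}$ to $X_i$, is a drop, a rule step, or an *import* that adds an atom of $G$. Fresh variables are always new to the whole play. Let $G_k$ be obtained from $\mathcal A$ by repeatedly adding the ground atoms that occur in a play of width at most $k$ over the current set. The *components* of a line are its maximal subsets that are connected through shared variables. In particular, each ground atom is a component.

**Lemma 3.** *Let $\mathcal T$ be a normalized Horn-$\mathcal{ALCHI}$ TBox. A nonempty line with at most $k$ atoms has a derivation of width at most $k$ iff each of its components is the last line of a play of width at most $k$ over $G_k$. A derivation of size $s$ yields plays with at most $s$ rule steps.*

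Step $j$ *introduces* the atoms of $X_j\setminus X_{j-1}$. The *origin* of $\alpha\in X_i$ is the last step $j\le i$ that introduces $\alpha$. We *trace* an atom back by repeatedly passing to a premise of its origin. In Horn-$\mathcal{ALC}$, only the axioms $A\sqsubseteq\exists r.B$ produce binary atoms, which we call *edges*. This gives the following property of plays.

> $(\ast)$ A non-ground edge can only be introduced by the step that creates its second argument. It thus belongs to every line from this step until its last occurrence, and each variable has at most one incoming edge.

In Example 1, some line must contain both $D(z)$ and $K(z)$. The line before the later of their origins contains one of them, as well as $E(z)$, $E'(z)$ and, by $(\ast)$, $e(a,z)$. Hence width 4 is necessary.

### 3.2 Worst-Case Width

The number of atoms needed in addition to $|\mathbf q|$ can be bounded independently of both the query and the data.

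**Theorem 4.** *If $\mathcal T\cup\mathcal A\models\mathbf q$, then $\mathbf q$ has a proof of width at most*

1. *$|\mathbf q|$, if $\mathcal T$ is linear;*
2. *$|\mathbf q|+O(|\mathcal T|^2)$, if $\mathcal T$ is a normalized $\mathcal{EL}$ TBox;*
3. *$|\mathbf q|+2^{O(|\mathcal T|)}$, if $\mathcal T$ is a normalized Horn-$\mathcal{ALCHI}$ TBox.*

*Instance queries over a single assertion can require width $\Omega(|\mathcal T|^2)$ in $\mathcal{EL}$ and $2^{\Omega(|\mathcal T|)}$ in Horn-$\mathcal{ALC}$.*

Item 1 is the familiar fact that rewriting with linear rules does not enlarge a query [11]. For the other items, we construct a match of $\mathbf q$ from the top down and treat small subtrees first. Auxiliary atoms then occupy the room reserved for the parts of $\mathbf q$ that are still missing.

## 4 The Complexity of Finding Narrow Proofs

For a DL $\mathcal L$, let $\mathsf{OW}(\mathcal L)$ be the following problem. Given a normalized $\mathcal L$-TBox $\mathcal T$, an ABox $\mathcal A$, a Boolean CQ $\mathbf q$ and a number $k$ in binary, does $\mathbf q$ have a proof of width at most $k$? As in [4], we assume that $\mathcal T\cup\mathcal A\models\mathbf q$, and all our reductions respect this assumption. For $\textit{DL-Lite}_R$, Theorem 4 reduces the corresponding question to the test $k\ge|\mathbf q|$. In the other cases, we can search for plays.

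**Theorem 5.** *$\mathsf{OW}(\text{Horn-}\mathcal{ALCHI})$ is in ExpSpace. It is in PSpace if $k$ is unary, if $\mathcal T$ is fixed, or if $\mathcal T$ is in $\mathcal{EL}$. It is in P in data complexity.*

The concept names on a single anonymous object behave like pebbles on a graph, which gives a first lower bound.

**Theorem 6.** *$\mathsf{OW}(\mathcal{EL})$ is PSpace-complete, even for instance queries, a single assertion and unary $k$.*

For Horn-$\mathcal{ALC}$, we return to Example 1. We add a detour from $D(z)$ to $K(z)$ that saves one atom, but can only be taken by simulating an accepting computation.

By a *machine* $\mathfrak M$ we mean a deterministic linear-bounded automaton of the following form. Its input is a word $w=w_1\dots w_n$ with endmarkers $w_1={\vdash}$ and $w_n={\dashv}$, which occur nowhere else. Cell $i$ holds the read-only symbol $w_i$ and a work symbol. A transition $\theta\colon(p,\sigma,\gamma)\mapsto(p',\gamma',d)$ reads the input symbol $\sigma$ and the work symbol $\gamma$ in state $p$, writes $\gamma'$, and moves by $d\in\{-1,1\}$. The machine starts on cell $n$ in state $p_0$, and accepts by halting there in state $p_f$. It overwrites the work track with blanks $\square$ at the beginning and again before accepting. Acceptance is therefore independent of the initial work track. Every language in deterministic linear space is accepted by such a machine.

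The TBox $\mathcal T_{\mathfrak M}$ extends $\mathcal T_0$ by
$$\exists e.D\sqsubseteq H_{p_0,\dashv},\qquad H_{p_f,\dashv}\sqsubseteq\forall e.K\tag{1}$$
and, for each transition $\theta$ as above and each input symbol $\tau$, by
$$H_{p,\sigma}\sqcap C_\gamma\sqsubseteq U_\theta,\qquad U_\theta\sqcap C_\gamma\sqsubseteq C_{\gamma'},\qquad U_\theta\sqcap C_{\gamma'}\sqsubseteq V_\theta,\tag{2}$$
$$V_\theta\sqsubseteq\forall r_{\sigma\tau}.H_{p',\tau}\ \text{ if }d=1,\qquad \exists r_{\tau\sigma}.V_\theta\sqsubseteq H_{p',\tau}\ \text{ if }d=-1.\tag{3}$$
Atoms with a predicate $C_\gamma$ are *cell atoms*, and those with $H_{p,\sigma}$, $U_\theta$, $V_\theta$ or $K$ are *control atoms*. A *$w$-path* consists of the $n+1$ edges
$$s(a,x_1),\qquad r_{w_iw_{i+1}}(x_i,x_{i+1})\quad(1\le i<n),\qquad e(x_n,z),$$
where $x_1,\dots,x_n,z$ are distinct variables. Let $\mathsf{Tape}_w$ consist of a $w$-path and $C_\square(x_1),\dots,C_\square(x_n)$.

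**Lemma 7.** *Let $\mathcal T\supseteq\mathcal T_{\mathfrak M}$ be a normalized Horn-$\mathcal{ALC}$ TBox whose additional axioms use concept names of $\mathcal T_{\mathfrak M}$ on the right-hand side only in the forms $\exists r.C_\square$, for any role name $r$, and $\exists e.E$.*

1. *From $\mathsf{Tape}_w\cup\{E(z)\}$, four rule steps lead to $\mathsf{Tape}_w\cup\{D(z),F(z)\}$ within width $2n+4$. If $\mathfrak M$ accepts $w$, then some sequence of rule steps does so within width $2n+3$.*
2. *Let step $t$ of a play of width at most $2n+3$ introduce $F(z)$. Suppose that each edge of a $w$-path ending in $z$, and some cell atom on each $x_i$, occurs in a line $X_j$ with $j\ge t$ (not necessarily the same line). Then $\mathfrak M$ has an accepting computation on $w$ whose length is at most the number of rule steps of the play.*

A proof may derive arbitrary atoms while the tape is still short, including an accepting state. However, $E(z)$ and $E'(z)$ later fill all the remaining room, so that no control atom survives. From then on, there is room for exactly one control atom.

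If the query describes the tape, then the TBox can be fixed.

**Theorem 8.** *There are a normalized Horn-$\mathcal{ALC}$ TBox, an ABox with one assertion, and a family of entailed path-shaped CQs $\mathbf q$ such that:*

1. *each $\mathbf q$ has a proof of width at most $|\mathbf q|+1$ and size $O(|\mathbf q|)$;*
2. *it is PSpace-complete to decide whether $\mathbf q$ has a proof of width $|\mathbf q|$;*
3. *infinitely many $\mathbf q$ have such proofs, but all of these have size $2^{\Omega(|\mathbf q|)}$.*

If instead the TBox generates and checks the tape, then the tape can be exponentially long.

**Theorem 9.** *$\mathsf{OW}(\text{Horn-}\mathcal{ALC})$ and $\mathsf{OW}(\text{Horn-}\mathcal{ALCHI})$ are ExpSpace-complete, even for instance queries and a single assertion.*

## 5 Narrow Tree Proofs

Proofs are often displayed as trees. Unraveling a proof preserves its width, but can increase its size exponentially. A wide CQ can avoid this by retaining intermediate results that would otherwise be proved again. The next theorem quantifies the benefit in terms of the data.

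**Theorem 10.**

1. *For every normalized Horn-$\mathcal{ALCHI}$ TBox and every CQ, there is a constant $c$ such that, for $k\ge c$, each certain answer over an ABox with $n$ assertions has a tree proof of width at most $k$ and size at most $cn\cdot2^{cn/k}$.*
2. *For the $\mathcal{EL}$ TBox $\{\exists r_1.A\sqsubseteq A_1,\ \exists r_2.A\sqsubseteq A_2,\ A_1\sqcap A_2\sqsubseteq A\}$, there is $\varepsilon>0$ with the following property. For all $n,k\ge1$, some ABox with at most $n$ assertions entails $A(a)$, but every tree proof of $A(a)$ of width at most $k$ has size at least $2^{\lfloor\varepsilon n/k\rfloor}$.*

In the worst case, the width needed for tree proofs of polynomial size is thus $\Theta(n/\log n)$.

## 6 Conclusion

We determined how long the sentences of a CQ proof must be for several Horn DLs. For a fixed normalized TBox, a constant number of atoms beyond the query suffices, but saving the last of them can be PSpace-hard and can cause an exponential increase in size. This suggests that an implementation should allow some slack in the width. We leave open the exact complexity for fixed $\mathcal{EL}$ TBoxes, and the complexity of approximating the minimal width within a constant factor when the TBox is part of the input.

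## A Proof Details

### A.1 Derivations and Plays

**Proof of Lemma 2.** By induction on the proof, we assign to each CQ $Z$ a homomorphism $h$ and a derivation of $h(Z)$. Since $|h(Z)|\le|Z|$, the width does not increase. For assertions, $h$ is the identity. An inference **(C)** becomes a union. For **(E)**, we map the new variables to the constants they replace, and keep the line. For **(MP)** with a rule of $\mathcal T$, we extend $h$ injectively by fresh variables and obtain a rule step with match $h\circ\pi$. For **(MP)** with a rule from **(T)**, we map the fresh copy of each variable $x$ to $h(\pi(x))$. The added atoms are then mapped into the previous line, so we obtain a drop.

Conversely, empty lines can be removed, and a union is an instance of **(C)**. To drop a set of atoms, replace its constants by variables to obtain $\phi$, introduce $\phi\to\phi$ by **(T)**, and use **(MP)** to replace the matched atoms by the empty set. For a rule step, first drop the unwanted atoms outside $\pi(\psi)$, and then apply **(MP)**. Finally, for $\mathbf q=\exists\vec x.\,\phi(\vec x,\vec a)$, the rule $\phi(\vec x,\vec y)\to\exists\vec x.\,\phi(\vec x,\vec y)$ replaces the image of $\mathbf q$ by $\mathbf q$. Each step needs a constant number of vertices. Trees are preserved if we take a new vertex for each use of a rule. ∎

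**Proof of Lemma 3.** By induction on the construction of $G_k$, each $\{\alpha\}$ with $\alpha\in G_k$ has a derivation of width at most $k$, since an import is a union with such a derivation. Hence every play over $G_k$ gives a derivation, and the components can be combined by unions.

For the other direction, we use induction on the derivation, bounding the number of rule steps by its depth. A ground component that ends a play belongs to $G_k$, and so can be obtained by one import. Leaves and unions are immediate. After a drop, each component is a subset of an earlier component.

Consider a rule step from $X$ to $Y$. A normalized body has at most two atoms. If it has two, then their images are some $A(t)$ and another atom containing $t$. Either $A(t)$ is ground, or both share the variable $t$. Thus the union $Z$ of the components of $X$ that meet $\pi(\psi)$ consists of atoms of $G_k$ and at most one non-ground component. We extend the play for this component (or the empty play) by imports to reach $Z$, and by one rule step to reach $Z'=Y\cap(Z\cup\pi(\chi))$. The atoms of $Z\cup\pi(\chi)$ share no variable with $X\setminus Z$. Each component of $Y$ is therefore contained in $Z'$ or in a component of $X$, and is reached by a drop. ∎

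We will use the following consequence. If an instance query $A(a)\notin\mathcal A$ has a proof of width at most $k$, then $A(a)\in G_k$. The play that first adds it to $G_k$ has width at most $k$ and introduces it by a rule step.

### A.2 Worst-Case Width

**Proof of Theorem 4.** *Item 1.* Take a sequence $\mathcal A=I_0\subseteq\dots\subseteq I_t$ of single chase steps such that $I_t$ contains an image $X_t$ of $\mathbf q$. Going backwards, set $X_{i-1}=X_i$ if $X_i\subseteq I_{i-1}$. Otherwise, let $X_{i-1}$ consist of $X_i\cap I_{i-1}$ and the body atom used in step $i$. Then $|X_{i-1}|\le|X_i|$, and a rule step leads from $X_{i-1}$ to $X_i$. The line $X_0\subseteq\mathcal A$ is obtained by unions.

*Items 2 and 3.* We use a saturation in the style of [6, 16]. A *type* is a set of concept names of $\mathcal T$, of which there are $m\le3|\mathcal T|$. Let $\sqsubseteq^*$ be the reflexive-transitive closure of the role inclusions and their inverses. For a type $N$ and an axiom $\rho=(A\sqsubseteq\exists R.B)$, put
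$$N^\rho=\{B\}\cup\{D\mid \exists S^-.C\sqsubseteq D\in\mathcal T,\ R\sqsubseteq^*S,\ C\in N\}.$$
Let $\mathrm{cl}_0(M)=M$. For $N=\mathrm{cl}_i(M)$, let $\mathrm{cl}_{i+1}(M)$ extend $N$ by all $D$ such that $\mathcal T$ contains

- (a) $A\sqsubseteq D$ or $A\sqcap A'\sqsubseteq D$ with all left-hand names in $N$, or
- (b) $\rho=(A\sqsubseteq\exists R.B)$ and $\exists S.C\sqsubseteq D$ with $A\in N$, $R\sqsubseteq^*S$ and $C\in\mathrm{cl}_i(N^\rho)$.

These functions reach a limit $\mathrm{cl}$ after at most $d=m2^m$ rounds. In $\mathcal{EL}$, we have $N^\rho=\{B\}$. The values on singletons are then stable after $m^2$ rounds, and all values after $d=m^2+m$ rounds. Let $c=2$ for $\mathcal{EL}$ and $c=2m+2|\mathcal T|+1$ otherwise.

*Claim.* If $D\in\mathrm{cl}_i(M)$ and a line $X$ contains $C(t)$ for all $C\in M$, then rule steps lead from $X$ to $X\cup\{D(t)\}$, keeping $X$ and using at most $ci$ further atoms at any time.

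We use induction on $i$. In case (a), we add the premises one after the other and replace the added atoms by $D(t)$. In case (b), we add all names of $N$ to $t$, and apply $\rho$ to create a variable $y$. We then add the at most $2|\mathcal T|+1$ atoms $S(t,y)$ with $R\sqsubseteq^*S$, and the names of $N^\rho$ on $y$. While holding these at most $c$ atoms, we add $C(y)$ by induction, and pass to $X\cup\{D(t)\}$. In $\mathcal{EL}$, it suffices to add $A(t)$ and pass to $X\cup\{R(t,y),B(y)\}$ before adding $C(y)$. This proves the claim.

Put $\eta=c(d+1)+m+2$. We show that width $|\mathbf q|+O(\eta)$ suffices. Starting from $\mathcal A$, exhaustively add ground atoms that follow by an axiom without an existential head, or that have the form $D(a)$ with $D\in\mathrm{cl}(M)$ for the current type $M$ of $a$. Call the result $G$. Each of its atoms has a derivation of width $O(\eta)$, which collects the premises by unions and then uses a rule step or the claim.

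Extend $G$ to a forest as follows. Each term $t$ of type $N$ gets, for each $\rho=(A\sqsubseteq\exists R.B)$ with $A\in N$, a new variable $y$ as a child, with type $\mathrm{cl}(N^\rho)$ and the atoms $S(t,y)$ for $R\sqsubseteq^*S$. This is a model of $\mathcal T\cup\mathcal A$. In particular, an axiom $\exists S.C\sqsubseteq D$ is satisfied from child to parent by (b), and from parent to child by the definition of $N^\rho$. Hence the model contains an image of $\mathbf q$. It remains to derive each non-ground component $Z$ of this image within width $|Z|+O(\eta)$.

The variables of $Z$ form a subtree with some root $y_0$. Assign each atom of $Z$ to its deepest variable, and let $\nu(y)$ count the atoms assigned to $y$ and its descendants. For $y\ne y_0$, we have $\nu(y)\ge1$. If a line contains the type of the parent of $y$, we can *open* $y$: we create it with its binary atoms and its full type, and drop those binary atoms that are not in $Z$. By the claim, this needs $O(\eta)$ further atoms.

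We collect the type of the individual above $y_0$ and open the variables down to $y_0$, dropping the type of each parent as we go. Then we *visit* $y_0$. To visit $y$, we open and visit its children in $Z$ in nondecreasing order of $\nu$. We drop the unary atoms on $y$ outside $Z$ right after opening the last child, or immediately if there is none.

At any moment, let $j$ be the number of variables for which the visit of a child other than the last is in progress. Each such child has a later sibling with at least the same value of $\nu$. The values of these $j$ children therefore at least double from bottom to top. If $j\ge1$, at least $2^{j-1}$ atoms of $Z$ are thus still missing, and the line has at most
$$|Z|-2^{j-1}+jm+O(\eta)\ \le\ |Z|+O(m^2)+O(\eta)$$
atoms. The right-hand bound also holds for $j=0$. Since $m^2\le\eta$, this proves both items.

*Lower bounds.* For $\mathcal{EL}$, take the ABox $\{A_0(a)\}$ and the $2p+2$ axioms
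$$A_i\sqsubseteq\exists r.A_{(i+1)\bmod p},\qquad A_0\sqsubseteq B_0,\qquad \exists r.B_j\sqsubseteq B_{(j+1)\bmod(p+1)},$$
where $0\le i<p$ and $0\le j\le p$. They entail $B_1(a)$, since $p^2\equiv1\pmod{p+1}$. Tracing $B_1(a)$ back in a play gives a path of $\ell\ge1$ edges from $a$ to a variable $y$, and a step that derives $B_0(y)$ from $A_0(y)$. We have $\ell\equiv0\pmod p$ and $\ell\equiv1\pmod{p+1}$, so $\ell\ge p^2$. All these edges are created before that step and used after it. By $(\ast)$, they occur in one line. The bound for Horn-$\mathcal{ALC}$ is shown at the end of the proof of Theorem 9. ∎

### A.3 Complexity

**Proof of Theorem 5.** Reject if $k<|\mathbf q|$. Up to renaming of variables, a line of at most $k$ atoms can be stored, and a step checked, in space polynomial in $k$ and the input size. By Savitch's theorem, such space suffices to decide which lines are reachable by plays of width at most $k$ over a given set. There are polynomially many ground atoms, so we can compute $G_k$ in this way. We then try all images of $\mathbf q$ obtained by identifying variables with each other or with individuals, and test their components. This is correct by Lemmas 2 and 3.

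The algorithm uses exponential space for binary $k$ and polynomial space for unary $k$. If $k$ exceeds the bound of Theorem 4, we can accept immediately. We may thus assume that $k$ is polynomial for $\mathcal{EL}$ and for fixed TBoxes. If the query is also fixed, then $k$ is bounded by a constant, and there are only polynomially many lines. ∎

**Proof of Theorem 6.** In the black pebble game on a directed acyclic graph, one may remove any pebble, or pebble a vertex whose predecessors all carry pebbles. By [12], given $s$ and a single-sink graph of in-degree at most 2, it is PSpace-hard to distinguish whether pebbling the sink needs at most $s$ or at least $s+4$ pebbles. We may assume that $s$ is at most the number of vertices.

Take the ABox $\{\mathsf{Start}(a)\}$, the query $\mathsf{Goal}(a)$, and $k=s+2$. The TBox contains $\mathsf{Start}\sqsubseteq\exists r.B$, the axiom $B\sqsubseteq A_v$ for each source $v$, and $\exists r.A_{v_0}\sqsubseteq\mathsf{Goal}$ for the sink $v_0$. For each non-source $v$, it also states that the conjunction of the $A_u$ over the predecessors $u$ of $v$ implies $A_v$. The query is entailed.

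A pebbling with $s$ pebbles gives a derivation of width at most $s+2$ that keeps $r(a,y)$ and $B(y)$ throughout. Conversely, let a play of width at most $k$ derive $\mathsf{Goal}(a)$ from $A_{v_0}(y)$, and consider the sets $\{v\mid A_v(y)\in X_i\}$. Each step adds at most one vertex, whose predecessors are in the previous set. Performing the placement before the removals gives a pebbling with at most $k+1=s+3$ pebbles. ∎

**Proof of Lemma 7.** *Item 1.* The line $\mathsf{Tape}_w$ has $2n+1$ atoms, and the four steps of Example 1 use at most three more. If $\mathfrak M$ accepts $w$, we instead add $E'(z)$, replace $E(z),E'(z)$ by $D(z)$, and add $H_{p_0,\dashv}(x_n)$. We simulate each transition by the three axioms (2) and one axiom (3), each time replacing the old control or cell atom by the new one. At the end, the work track is blank. We replace $H_{p_f,\dashv}(x_n)$ by $K(z)$, and then $K(z)$ by $F(z)$.

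*Item 2.* The line $X_{t-1}$ contains $D(z)$ and $K(z)$. Let $t_0$ be the origin of this $D(z)$. Then $E(z),E'(z)\in X_{t_0-1}$, so $z$, and hence all $x_i$, were created before step $t_0$. After the creation of $x_i$, a cell atom on $x_i$ can only be introduced by the second axiom in (2), which needs a cell atom on $x_i$ in the previous line. Together with $(\ast)$, this shows that each of $X_{t_0-1},\dots,X_{t-1}$ contains the $w$-path and a cell atom on every $x_i$.

These are $2n+1$ atoms. In $X_{t_0-1}$, the remaining room is taken by $E(z)$ and $E'(z)$, so neither $X_{t_0-1}$ nor $X_{t_0}$ contains a control atom. The lines $X_{t_0},\dots,X_{t-1}$ also contain $D(z)$, and thus at most one further atom. This has three consequences for these lines.

- The axiom $E\sqcap E'\sqsubseteq K$ is not applicable.
- The first axiom in (1) is only applicable to $e(x_n,z)$ and $D(z)$.
- If a control atom is present, then the line consists of this atom, $D(z)$, the $w$-path, and exactly one cell atom on each $x_i$.

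Now trace $K(z)\in X_{t-1}$ back through control atoms. All their origins lie after $t_0$. By the third consequence, the edges used belong to the path, so all these atoms are on its variables and none is imported. The trace can therefore only end at the first axiom in (1). We obtain control atoms
$$H_{p_0,\dashv}(x_n)=\alpha_1,\ \alpha_2,\ \dots,\ \alpha_\ell=K(z)$$
with origins $t_1<\dots<t_\ell<t_{\ell+1}:=t$, where $\alpha_j$ belongs to $X_{t_j},\dots,X_{t_{j+1}-1}$ and is a premise of step $t_{j+1}$. Each of $X_{t_1},\dots,X_{t-1}$ thus has exactly one control atom and describes exactly one work track. This track can only change while the control atom is some $U_\theta(x_i)$, and then only by the write operation of $\theta$ on cell $i$.

Suppose that $\alpha_j=H_{p,w_i}(x_i)$, so that $X_{t_j}$ describes a configuration with state $p$ and head position $i$. If $\alpha_{j+1}=K(z)$, this configuration is accepting. Otherwise, $\alpha_{j+1}=U_\theta(x_i)$ for the transition $\theta$ that applies to it. Then $\alpha_{j+2}=V_\theta(x_i)$, which requires cell $i$ to hold the symbol written by $\theta$, and $\alpha_{j+3}=H_{p',w_{i+d}}(x_{i+d})$. So $X_{t_{j+3}}$ describes the successor configuration. We obtain an accepting computation of length at most $\ell$ from the work track of $X_{t_1}$. Since the initial work track is irrelevant, $\mathfrak M$ accepts $w$. ∎

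**Proof of Theorem 8.** Let $\mathfrak M$ accept the true quantified Boolean formulas, and let it count through all $n$-bit numbers on its work track before accepting. Extend $\mathcal T_{\mathfrak M}$ by
$$\mathsf{Start}\sqsubseteq\exists s.C_\square,\qquad C_\square\sqsubseteq\exists r_{\sigma\tau}.C_\square,\qquad C_\square\sqsubseteq\exists e.E$$
for all input symbols $\sigma,\tau$. Take the ABox $\{\mathsf{Start}(a)\}$ and the queries $\mathbf q_w=\mathsf{Tape}_w\cup\{D(z),F(z)\}$, which have $2n+3$ atoms. From the ABox, $n+1$ rule steps lead to $\mathsf{Tape}_w\cup\{E(z)\}$ within width $2n+2$. Lemma 7(1) and Lemma 2 now give Item 1, and a proof of width $|\mathbf q_w|$ if $\mathfrak M$ accepts $w$.

Conversely, a proof of width $|\mathbf q_w|$ yields a derivation of an image of $\mathbf q_w$. Every derivable edge has a variable as its second argument. The variables of $\mathbf q_w$ are therefore mapped to variables, and the image is a single component. By Lemma 3, it is the last line of a play. By $(\ast)$, the images of $x_1,\dots,x_n,z$ were created in this order, and so are distinct. We can thus apply Lemma 7(2) to the origin of $F(z)$. Hence $\mathfrak M$ accepts $w$, the play has at least $2^n$ rule steps, and the proof has size at least $2^n$. Membership in PSpace follows from Theorem 5. ∎

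**Proof of Theorem 9.** The upper bound is in Theorem 5. Fix an ExpSpace-complete language $L\subseteq\{0,1\}^*$ that is decidable in space $2^\ell$ on inputs of length $\ell$. For an input $v$ of length $\ell\ge1$, put
$$u=u_1\dots u_b=\diamond^{4\ell}\,v\,{\dashv},\qquad u_0=\#,\qquad w={\vdash}\,\#^{2^\ell}u.$$
Then $b=5\ell+1$ and $n=|w|=1+2^\ell+b$. There is a fixed machine $\mathfrak M$ that accepts $w$ iff $v\in L$. We use the ABox $\{\mathsf{Start}(a)\}$, the query $\mathsf{Goal}(a)$, and $k=2n+3$.

We extend $\mathcal T_{\mathfrak M}$ by four groups of axioms, where $1\le i\le\ell$, $1\le j\le b$, and $\beta,\kappa\in\{0,1\}$. The first group creates two cells and initializes a counter:
$$\mathsf{Start}\sqsubseteq\exists s.C_\square,\quad \mathsf{Start}\sqsubseteq\forall s.I,\quad I\sqsubseteq\exists r_{\vdash\#}.C_\square,\quad I\sqsubseteq\forall r_{\vdash\#}.P_i^0.$$
The second group increments the counter, using bits $P_i$, carries $Q_i$ and next bits $N_i$:
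$$P_1^\beta\sqsubseteq Q_1^1,\quad P_i^\beta\sqcap Q_i^\kappa\sqsubseteq Q_{i+1}^{\beta\cdot\kappa},\quad P_i^\beta\sqcap Q_i^\kappa\sqsubseteq N_i^{\beta\oplus\kappa},$$
$$N_i^\beta\sqsubseteq\forall r_{\#\#}.P_i^\beta,\quad Q_{\ell+1}^0\sqsubseteq\exists r_{\#\#}.C_\square,\quad Q_{\ell+1}^1\sqsubseteq B_0.$$
The third group appends $u$:
$$B_{j-1}\sqsubseteq\exists r_{u_{j-1}u_j}.C_\square,\quad B_{j-1}\sqsubseteq\forall r_{u_{j-1}u_j}.B_j,\quad B_b\sqsubseteq\exists e.E.$$
The last group, for all input symbols $\sigma,\tau$, checks the tape from right to left:
$$\exists e.F\sqsubseteq J,\quad J\sqcap C_\square\sqsubseteq J',\quad \exists r_{\sigma\tau}.J'\sqsubseteq J,\quad \exists s.J'\sqsubseteq\mathsf{Goal}.$$
The resulting TBox has $O(\ell)$ axioms and satisfies the assumption of Lemma 7.

We can derive $\mathsf{Tape}_w\cup\{E(z)\}$ by creating the cells from left to right and dropping auxiliary atoms as soon as they have been used. For the first $1+2^\ell$ cells, we need at most $4\ell+2\le2b$ auxiliary atoms at a time, and thus at most $2n$ atoms in total. After that, a single auxiliary atom $B_j$ suffices, so the width stays at most $2n+2$. Lemma 7(1) produces $F(z)$, and the last group turns this atom into $\mathsf{Goal}(a)$ without enlarging the line. Hence the query is always entailed, and it has a proof of width at most $k$ if $v\in L$.

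Conversely, let a play of width at most $k$ introduce $\mathsf{Goal}(a)$ by a rule step. Tracing it back through the last group gives a directed path from $a$ that ends in an $e$-edge to some $z$, and a step $t$ that introduces $F(z)$. Each edge of this path, and a cell atom on each inner variable, is used after step $t$.

To see that this is a $w$-path, consider the interpretation that consists of one $w$-path. Interpret $\mathsf{Start}$ and the auxiliary names of the first three groups as in the derivation above, and let $J$, $J'$, $\mathsf{Goal}$ and the concept names of $\mathcal T_{\mathfrak M}$ hold everywhere. This is a model of the knowledge base, and hence of $G_k$. By induction on the steps, the union of all lines of the play maps homomorphically into it. Its only directed path from $a$ that ends in an $e$-edge is the $w$-path, so our path has the same sequence of roles. Lemma 7(2) now yields $v\in L$.

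Finally, if we use a machine that rejects every input, then the same TBox with $O(\ell)$ axioms requires width greater than $k>2^\ell$. This completes the proof of Theorem 4. ∎

### A.4 Tree Proofs

**Proof of Theorem 10.** By Lemma 2, we can work with tree derivations.

*Item 1.* Consider the set $G$ from the proof of Theorem 4, ordered by the time of addition. Its binary atoms only connect individuals that are linked in $\mathcal A$, so $|G|=O(n)$. By the claim in that proof, there is a constant $c_0\ge1$ with the following property. Each atom of $G\setminus\mathcal A$ has at most $c_0$ earlier atoms as *prerequisites*, and can be added to any line containing them in at most $c_0$ steps, using at most $c_0$ further atoms.

Divide $G$ into blocks of $b=\min\{|G|,\lfloor(k-c_0)/(c_0+2)\rfloor\}$ consecutive atoms, the last possibly shorter. Let $f(j)$ be the least size that suffices to derive every set $X$ of at most $b$ atoms from the first $j$ blocks, by a tree of width at most $k$. To derive $X$, consider its atoms from earlier blocks, together with the prerequisites of block $j$ from earlier blocks. These are at most $(c_0+1)b$ atoms, which we obtain as a union of at most $c_0+1$ sets at cost $f(j-1)$ each. We add the atoms of block $j$ in order, using leaves for assertions, and drop everything outside $X$. The width is at most $(c_0+2)b+c_0\le k$, and
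$$f(j)\le(c_0+1)f(j-1)+O(b),\qquad f(0)=0.$$
There are $O(1+n/k)$ blocks, so each atom of $G$ has a tree derivation of size $O(n)\cdot2^{O(n/k)}$.

The query follows from $\mathcal T$ and a bounded number of atoms of $G$, namely the ground atoms of its image in the forest model and the types of the individuals above the remaining atoms. Up to renaming of individuals, there are finitely many such sets together with an answer tuple. A bounded number of chase steps therefore leads from these atoms to an image of the query, which proves Item 1 for a sufficiently large $c$.

*Item 2.* An *$m$-superconcentrator* is a directed acyclic graph with $m$ inputs and $m$ outputs in which any $j$ inputs and any $j$ outputs are joined by $j$ vertex-disjoint paths. Such graphs exist with $O(m)$ edges [18]. By replacing incoming edges with binary trees, we can assume in-degree at most 2.

Let $d=\lfloor\varepsilon n/k\rfloor$. For $d=0$, the ABox $\{A(a)\}$ suffices. Otherwise, stack $d$ copies of a $27k$-superconcentrator, where copy $j$ has inputs $W_{j-1}$ and outputs $W_j$, and add a binary tree from $W_d$ to a new sink $a$. The ABox contains $A(v)$ for each source $v$, and $r_1(v,u_1),r_2(v,u_2)$ for each other vertex $v$ with predecessors $u_1,u_2$ (possibly equal). It entails $A(a)$ and has $O(dk)$ assertions, which is at most $n$ for a suitable $\varepsilon$.

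Consider a tree derivation of $\{A(a)\}$ of width at most $k$. All its lines are ground. A node of this tree *makes* $v$ if its line contains $A(v)$ and no line of a child does. Each node makes at most one vertex. A *fragment* is a connected set of nodes with at most two *entries*, which are nodes outside the set whose parent is inside. A vertex $v$ is *blocked* if $A(v)$, $A_1(v)$ or $A_2(v)$ occurs in the line of an entry. At most $2k$ vertices are blocked.

Suppose that a fragment makes $v$, and that neither $v$ nor its predecessor $u_i$ is blocked. Following $A_i(v)$ towards the leaves, we meet no entry, and so reach a node of the fragment that derives it from $A(u_i)$. Following $A(u_i)$ in the same way shows that the fragment makes $u_i$. In particular, the whole tree makes all of $W_d$. We need two further facts.

(i) *A fragment that makes $2k+1$ vertices of $W_j$, where $j\ge1$, makes at least $25k$ vertices of $W_{j-1}$.* Otherwise, there are $2k+1$ disjoint paths from vertices it does not make to vertices it makes. One of them contains no blocked vertex, which contradicts the previous paragraph.

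(ii) *A fragment that makes $25k$ vertices of $W_j$ contains two disjoint fragments that each make $2k+1$ of them.* Mark one node for each of these vertices. If there are two entries, delete their lowest common ancestor. In either case, we have at most three connected pieces with at most one entry each, and one piece has at least $(25k-1)/3\ge8k$ marks. Within this piece, take a minimal subtree with at least $2k+1$ marks. Since nodes have at most two children, it has at most $4k+1$ marks. The rest of the piece is connected, has at most two entries, and has at least $4k-1\ge2k+1$ marks.

Alternating (ii) and (i) gives, for each $j\le d$, a family of $2^j$ disjoint fragments that each make $25k$ vertices of $W_{d-j}$. The derivation therefore has at least $2^d$ nodes. ∎
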